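# A Short Proof of the PAC-Bayes Sample Compression Bound for Aligned Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the risk bound without KL divergence that Germain et al. (2011, Theorem 5) obtained for majority votes of sample-compressed classifiers. The posterior is removed by the triangle inequality before any concentration argument is made, and Hoeffding's lemma controls what remains. The resulting bound is two-sided, is strictly smaller than the original, and contains no logarithm of the sample size. The same estimate also yields their KL-dependent bound.

## 1. Introduction

A kernel classifier can be read as a majority vote of simple classifiers, each built from a few training examples. Germain et al. (2011) used this reading to obtain risk bounds for arbitrary bounded similarity functions. Their main result, Theorem 5, concerns voters built from at most $l$ of the $m$ training examples and a polynomial margin loss $\zeta$ of degree $d$. It states that if $m\ge 8$ and $ld<m$, then with probability at least $1-\delta$, the true and empirical losses of every posterior $Q$ *aligned* on the prior satisfy

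$$\zeta_D^Q\;\le\;\zeta_S^Q+\zeta(1)\sqrt{\frac{4ld+\ln\frac{2\sqrt m}{\delta}}{\frac12(m-ld)}}\,.\tag{1}$$

Their proof studies the exponential moment of a *squared* deviation between true and empirical risks. One claim, proved in supplementary material, bounds this moment by $e^{4ld}\cdot2\sqrt m$. A second claim transfers it from the prior to the posterior by summing over classes of $2^k$ sign patterns. Two applications of Jensen's inequality then remove the exponential and the square. Related bounds appear in Bellet et al. (2014) and Germain et al. (2015, Section 7.4). The latter treat the first two moments of the margin and again work with a squared deviation.

The square is costly. Its exponential moment calls for an estimate such as that of Maurer (2004), and it mixes the bias caused by the compression examples with the fluctuation caused by the other examples. We show that it is unnecessary. For every training sequence, the generalization gaps of all aligned posteriors are bounded by one number, an average *absolute* deviation under the prior. In that number, bias and fluctuation simply add. The proof therefore needs no moment bound for a square, no cross terms, and no transfer of an exponential moment to the posterior. It replaces the square root in (1) by the smaller quantity $2ld/m+\sqrt{2\ln(2/\delta)/m}$.

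The individual ingredients are known, and our contribution is the shorter route through them. From Germain et al. (2011) we keep two ideas: writing powers of the margin as products of voters (see also Germain et al., 2009), and the insensitivity of the size of a deviation to the voters' signs. Conditioning on the compression examples goes back to Littlestone & Warmuth (1986). Using convexity to control an average of dependent deviations is the device of Hoeffding (1963, Section 5). Linear exponents are standard in PAC-Bayes theory (Catoni, 2007; Alquier, 2024), and Bazinet et al. (2025) use one for individual sample-compressed predictors.

## 2. Sample-Compressed Majority Votes

Let $D$ be a distribution on examples $z=(x,y)\in\mathcal X\times\{-1,+1\}$, and let $S=\langle z_1,\dots,z_m\rangle\sim D^m$. An increasing vector of indices $\mathbf i$ selects a *compression sequence* $S_{\mathbf i}$. A reconstruction function, fixed in advance, turns $S_{\mathbf i}$ and a *message* $\mu$ into an *sc-classifier* $h^\mu_{S_{\mathbf i}}:\mathcal X\to\{-1,+1\}$ of size $|\mathbf i|$. The set of allowed messages may depend on $S_{\mathbf i}$ and may be continuous.

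Throughout, $\mathcal H^S$ is a set of sc-classifiers of size at most $l$, where $l\ge0$. A distribution on $\mathcal H^S$ is a distribution on the descriptions $(\mathbf i,\mu)$. All maps are assumed measurable.

**Priors and posteriors.** As in Laviolette & Marchand (2007), a *prior* consists of a distribution $P_{\mathcal I}$ on index vectors and a message distribution $P_{S'}$ for each possible compression sequence $S'$, all chosen before the data are seen. It induces a distribution $P$ on $\mathcal H^S$: draw $\mathbf i\sim P_{\mathcal I}$, then $\mu\sim P_{S_{\mathbf i}}$. A *posterior* $Q$ is any distribution on $\mathcal H^S$. Its majority vote $B_Q$ predicts the sign of $\mathbf E_{h\sim Q}\,h(x)$, and its margin is $M_Q(x,y)=\mathbf E_{h\sim Q}\,yh(x)$.

**Margin losses.** A *margin loss* of degree $d$ is a polynomial $\zeta(\alpha)=\sum_{k=0}^d a_k\alpha^k$, with all $a_k\ge0$, that is nonnegative on $[-1,1]$ and at least $1$ on $[0,1]$. We write

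$$\zeta_D^Q\stackrel{\text{def}}{=}\mathop{\mathbf E}_{z\sim D}\zeta(-M_Q(z)),\qquad \zeta_S^Q\stackrel{\text{def}}{=}\frac1m\sum_{j=1}^m\zeta(-M_Q(z_j)).$$

The vote can err only where $M_Q\le0$, so its risk $R_D(B_Q)$ is at most $\zeta_D^Q$.

### 2.1. The Bound for Aligned Posteriors

Suppose that each message is a pair $(\sigma,s)$ with $s\in\{+,-\}$, and that $h^{(\sigma,-)}_{S_{\mathbf i}}=-h^{(\sigma,+)}_{S_{\mathbf i}}$.

**Definition 1** (Germain et al., 2011). *A posterior $Q$ is* aligned *on $P$ if the pair $(\mathbf i,\sigma)$ has the same distribution under $Q$ as under $P$. In terms of masses or densities,*

$$Q\big(h^{(\sigma,+)}_{S_{\mathbf i}}\big)+Q\big(h^{(\sigma,-)}_{S_{\mathbf i}}\big)=P\big(h^{(\sigma,+)}_{S_{\mathbf i}}\big)+P\big(h^{(\sigma,-)}_{S_{\mathbf i}}\big).$$

Besides the inequalities of Markov, Jensen and Cauchy–Schwarz, the proof below uses only **Hoeffding's lemma** (Hoeffding, 1963): *if $U$ has mean zero and takes values in an interval of length $2$, then $\mathbf E\,e^{tU}\le e^{t^2/2}$ for all real $t$.*

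**Theorem 2.** *Fix $D$, $m\ge1$, a prior on sc-classifiers of size at most $l$, a margin loss $\zeta$ of degree $d$, and $\delta\in(0,1]$. Let*

$$\epsilon\stackrel{\text{def}}{=}\frac{2ld}{m}+\sqrt{\frac2m\ln\frac2\delta}\,.$$

*Then*

$$\Pr_{S\sim D^m}\Big(\forall Q\text{ aligned on }P:\ \ \big|\zeta_D^Q-\zeta_S^Q\big|\le\zeta(1)\,\epsilon\Big)\ge1-\delta .$$

*When $ld<m$, the inner inequality implies (1).*

*Proof.* We first bound the gap, for each fixed $S$, by a quantity that does not involve $Q$. We then bound the tail of that quantity and compare the result with (1).

**Removing the posterior.** Fix $S$. For a bounded function $f$ on examples, let

$$\Delta(f)\stackrel{\text{def}}{=}\mathop{\mathbf E}_{z\sim D}f(z)-\frac1m\sum_{j=1}^m f(z_j).$$

For any distribution $Q$ on $\mathcal H^S$, write $f\sim\overline Q$ for the following random function. Draw $k$ with probability $a_k/\zeta(1)$, draw $h_1,\dots,h_k$ independently from $Q$, and set $f(x,y)=\prod_{r=1}^k(-yh_r(x))$, the empty product being $1$. By independence, the mean of $f(z)$ is $\zeta(-M_Q(z))/\zeta(1)$ for each $z$. Hence

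$$\zeta_D^Q-\zeta_S^Q=\zeta(1)\mathop{\mathbf E}_{f\sim\overline Q}\Delta(f).\tag{2}$$

Changing the sign of one $h_r$ turns $f$ into $-f$. So $|\Delta(f)|$ depends only on $k$ and on the $k$ pairs $(\mathbf i,\sigma)$. If $Q$ is aligned on $P$, these have the same joint distribution under $\overline Q$ and $\overline P$. The triangle inequality in (2) thus gives, for every aligned $Q$,

$$\big|\zeta_D^Q-\zeta_S^Q\big|\le\zeta(1)\,W(S),\qquad\text{where}\quad W(S)\stackrel{\text{def}}{=}\mathop{\mathbf E}_{f\sim\overline P}|\Delta(f)|.\tag{3}$$

**Bounding $W$.** We claim that, for every real $t$,

$$\mathop{\mathbf E}_{S\sim D^m}\ \mathop{\mathbf E}_{f\sim\overline P}e^{mt\Delta(f)}\le e^{2ld|t|+mt^2/2}.\tag{4}$$

Let $J$ be the set of indices used by $h_1,\dots,h_k$, so that $|J|\le ld$. Under the prior, $k$ and the index vectors are independent of $S$, and the messages depend on $S$ only through $(z_j)_{j\in J}$. Condition on $k$, the index vectors, these examples and the messages. Then $f$ is fixed, while the examples $(z_j)_{j\notin J}$ are still independent draws from $D$. Now write

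$$m\Delta(f)=\sum_{j=1}^m\Big(\mathop{\mathbf E}_{z\sim D}f(z)-f(z_j)\Big).$$

Since $|f|\le1$, each term with $j\in J$ contributes a factor of at most $e^{2|t|}$ to $e^{mt\Delta(f)}$. The other terms are independent, have mean zero and lie in an interval of length $2$. By Hoeffding's lemma, each contributes a factor of at most $e^{t^2/2}$ to the conditional expectation. This proves (4).

Take $t=\sqrt{(2/m)\ln(2/\delta)}$, so that $mt\epsilon=2ldt+mt^2$. Markov's inequality, Jensen's inequality, the bound $e^{|u|}\le e^u+e^{-u}$ and (4) give

$$\Pr_S\big(W(S)>\epsilon\big)\le e^{-mt\epsilon}\mathop{\mathbf E}_S e^{mtW(S)}\le e^{-mt\epsilon}\mathop{\mathbf E}_S\mathop{\mathbf E}_{f\sim\overline P}e^{mt|\Delta(f)|}\le2e^{-mt^2/2}=\delta .$$

Together with (3), this proves the first assertion.

**Comparing with (1).** Let $ld<m$. The Cauchy–Schwarz inequality and $(m+ld)(m-ld)\le m^2$ give

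$$\epsilon^2=\frac{\Big(\sqrt{ld}\sqrt{4ld}+\sqrt m\sqrt{2\ln\frac2\delta}\Big)^2}{m^2}\le\frac{(m+ld)\big(4ld+2\ln\frac2\delta\big)}{m^2}\le\frac{2ld+\ln\frac2\delta}{\frac12(m-ld)}\,.$$

The last numerator is at most $4ld+\ln\frac{2\sqrt m}{\delta}$, and is strictly smaller when $m\ge2$. $\square$

The proof of Theorem 5 of Germain et al. (2011) is now complete. The next two subsections give by-products.

### 2.2. The Bound for Arbitrary Posteriors

The other risk bound of Germain et al. (2011), their Theorem 1, does not assume alignment. For $C_1>0$ and $ld<m$, it states that with probability at least $1-\delta$, every $Q$ satisfies

$$\zeta_D^Q\le\zeta(1)(C'-1)+C'\big(\zeta_S^Q+K_Q\big),\tag{5}$$

where

$$K_Q=\frac{2}{mC_1}\Big[\zeta'(1)\,\mathrm{KL}(Q\|P)+\zeta(1)\ln\frac1\delta\Big],\qquad C'=\frac{C_1\frac{m}{m-ld}}{1-e^{-C_1\frac{m-ld}{m}}}\,.$$

This also follows from (2) and (4). We use the standard change-of-measure inequality (see, e.g., Alquier, 2024): for distributions $\rho,\pi$ and bounded $g$, one has $\mathbf E_\rho\, g\le\mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi\, e^g$.

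**Theorem 3.** *Take $D$, $m$, the prior, $\zeta$ and $\delta$ as in Theorem 2, with no assumption on the form of the messages, and fix $C_1>0$. Then*

$$\Pr_{S\sim D^m}\Big(\forall Q\text{ on }\mathcal H^S:\ \ \zeta_D^Q\le\zeta(1)\Big[\frac{2ld}{m}+\frac{C_1}{4}\Big]+\zeta_S^Q+K_Q\Big)\ge1-\delta .$$

*When $ld<m$, the inner inequality implies (5).*

*Proof.* Neither (2) nor (4) used signs or alignment. Put $t=C_1/2$. By (4) and Markov's inequality, with probability at least $1-\delta$,

$$\ln\mathop{\mathbf E}_{f\sim\overline P}e^{mt\Delta(f)}\le2ldt+\frac{mt^2}{2}+\ln\frac1\delta\,.$$

Viewing $\overline Q$ and $\overline P$ as distributions of $(k,h_1,\dots,h_k)$, we have

$$\mathrm{KL}(\overline Q\|\overline P)=\sum_{k=0}^d\frac{a_k}{\zeta(1)}\,k\,\mathrm{KL}(Q\|P)=\frac{\zeta'(1)}{\zeta(1)}\,\mathrm{KL}(Q\|P).$$

Apply the change of measure to $g=mt\Delta(f)$, multiply by $\zeta(1)/(mt)$, and use (2). This gives the first assertion.

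For the second, let $b=m/(m-ld)\ge1+ld/m$ and $u=C_1/b$. Since $u/(1-e^{-u})=\frac u2+\frac u2\coth\frac u2\ge1+\frac u2$, we have

$$C'=\frac{b^2u}{1-e^{-u}}\ge b^2+\frac{bC_1}{2}\ge1+\frac{2ld}{m}+\frac{C_1}{2}\,.$$

As $\zeta_S^Q+K_Q\ge0$, the right side of (5) is at least the bound just proved. $\square$

### 2.3. Majority Votes Built from a Similarity Function

The proofs used the range of the voters only through $|h|\le1$, so they also hold for voters with values in $[-1,1]$. Let $\kappa:\mathcal X^2\to[-1,1]$ be any fixed similarity function. Take the $2m+2$ voters $\pm1$ and $\pm\kappa(x_i,\cdot)$, which have size at most one, with the uniform prior.

Let $w_0,\dots,w_m$ satisfy $|w_i|\le\frac1{m+1}$. The masses $\frac12\big(\frac1{m+1}\pm w_i\big)$ define an aligned posterior, whose vote is the sign of

$$g_{\mathbf w}(x)=w_0+\sum_{i=1}^m w_i\,\kappa(x_i,x).$$

Fix $q>0$ and take $\zeta(\alpha)=(1+\alpha/q)^2$. By Theorem 2 with $l=1$ and $d=2$, with probability at least $1-\delta$, all such $\mathbf w$ satisfy

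$$R_D(\operatorname{sgn}g_{\mathbf w})\le\frac1m\sum_{j=1}^m\Big(1-\frac{y_jg_{\mathbf w}(x_j)}{q}\Big)^2+\Big(1+\frac1q\Big)^2\bigg(\frac4m+\sqrt{\frac2m\ln\frac2\delta}\bigg).$$

The first term on the right is the objective of the algorithm PBSC-A of Germain et al. (2011), so that algorithm also minimizes this sharper bound. For $m=500$ and $\delta=0.05$, the factor multiplying $(1+1/q)^2$ is about $0.13$, compared with about $0.24$ in (1).

## References

Alquier, Pierre. User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 17(2):174–303, 2024.

Bazinet, Mathieu, Zantedeschi, Valentina, and Germain, Pascal. Sample compression unleashed: New generalization bounds for real valued losses. In *AISTATS*, 2025. arXiv:2409.17932.

Bellet, Aurélien, Habrard, Amaury, Morvant, Emilie, and Sebban, Marc. Learning a priori constrained weighted majority votes. *Machine Learning*, 97(1–2):129–154, 2014.

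Catoni, Olivier. *PAC-Bayesian supervised classification: the thermodynamics of statistical learning*. Institute of Mathematical Statistics, 2007.

Germain, Pascal, Lacasse, Alexandre, Laviolette, François, Marchand, Mario, and Shanian, Sara. From PAC-Bayes bounds to KL regularization. In *Advances in Neural Information Processing Systems 22*, pp. 603–610, 2009.

Germain, Pascal, Lacoste, Alexandre, Laviolette, François, Marchand, Mario, and Shanian, Sara. A PAC-Bayes sample compression approach to kernel methods. In *ICML*, pp. 297–304, 2011.

Germain, Pascal, Lacasse, Alexandre, Laviolette, François, Marchand, Mario, and Roy, Jean-Francis. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16:787–860, 2015.

Hoeffding, Wassily. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

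Laviolette, François and Marchand, Mario. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *Journal of Machine Learning Research*, 8:1461–1487, 2007.

Littlestone, Nick and Warmuth, Manfred. Relating data compression and learnability. Manuscript, University of California, Santa Cruz, 1986.

Maurer, Andreas. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
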